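# ON A DIRECT PROOF OF THE EXTREMALITY CRITERION IN ASPLUND SPACES

Claude

*Autonomous unpublished manuscript*

**1. The extremality criterion.** Let $\Omega_1,\dots,\Omega_n$ ($n\ge2$) be closed subsets of a real Banach space $X$ with a common point $\bar x$. Closed balls are denoted by $B_\rho(x)$, and $B_\rho=B_\rho(0)$. We use the definitions of Kruger [10]. For two sets $P,Q$ put
$$\theta(P,Q)=\sup\{r>0:\ B_r\subset P-Q\},$$
where the difference is algebraic and $\sup\emptyset=0$.

Give $X^n$ the maximum norm, and let
$$\Omega=\Omega_1\times\dots\times\Omega_n,\qquad D=\{(x,\dots,x):\ x\in X\},\qquad \bar z=(\bar x,\dots,\bar x).$$
The sets $\Omega_i$ form an *extremal system in a neighborhood* of $\bar x$ if
$$\liminf_{\substack{\omega\in\Omega,\ \omega\to\bar z\\ \rho\to+0}}\frac{\theta\big((\Omega-\omega)\cap B_\rho,\ D\cap B_\rho\big)}{\rho}=0, \tag{1}$$
where $\omega=\bar z$ is allowed. This is the definition of [10, section 3], since $D-d=D$ for $d\in D$. Passing to an equivalent norm on $X^n$ does not affect it. The property is now called approximate stationarity [2].

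The *Fréchet normal cone* to a closed set $S$ at $x\in S$ and the *strict $\delta$-normal cone* are
$$N(x|S)=\Big\{x^*:\ \limsup_{u\in S,\ u\to x}\frac{\langle x^*,u-x\rangle}{\|u-x\|}\le0\Big\},\qquad \hat N_\delta(x|S)=\bigcup_{u\in S\cap B_\delta(x)}N(u|S).$$
A Banach space is *Asplund* if every continuous convex function on an open convex subset of it is Fréchet differentiable on a dense subset of its domain.

Our aim is a short proof of the following result, known as the extended extremal principle. It is theorem 3 of [10], with the quantifier on $\varepsilon$ written out.

**Theorem 1.** *Let $X$ be an Asplund space. Closed sets $\Omega_1,\dots,\Omega_n$ form an extremal system in a neighborhood of $\bar x\in\bigcap_i\Omega_i$ if and only if for all $\varepsilon,\delta>0$ there are $x_i^*\in\hat N_\delta(\bar x|\Omega_i)$ satisfying the generalized Euler equation*
$$\|x_1^*+\dots+x_n^*\|<\varepsilon,\qquad \|x_1^*\|+\dots+\|x_n^*\|=1. \tag{2}$$

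Necessary conditions of this type go back to [12] for spaces with a Fréchet smooth norm and to [14] for Asplund spaces. In [10] theorem 1 rests on a covering theorem for set-valued mappings. Later proofs and extensions [2–4, 11] combine Ekeland's principle with Fabian's fuzzy sum rule [8].

That sum rule carries the difficulty, and it can in turn be recovered from the extremal principle [13, theorem 2.33]. Its proof requires a separable reduction of Fréchet subdifferentiability, a smooth renorming of spaces with separable dual, and the Borwein–Preiss principle [1]. The treatments in [5] and [13, theorem 2.20] also go through separable reduction and renorming.

We replace all these steps by one statement, proved in section 4 directly from the definition of an Asplund space.

**Theorem 2.** *Let $Z$ be an Asplund space, $U\subset Z$ an open ball, and $\Omega\subset Z$ a closed set meeting $U$. Every bounded convex function on $U$ can be uniformly approximated by bounded convex functions $g$ with the following property: $g$ attains its minimum over $\Omega\cap U$ at a point where $g$ is Fréchet differentiable.*

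Differentiability is required at only one point, so no smooth norm is needed. The main step is to lower the given function as far as possible without changing its infimum over $\Omega\cap U$. Minimality then transfers approximate smoothness from a point of differentiability, which may be far from $\Omega$, to an almost minimizing point of $\Omega$.

To my knowledge this step (lemma 1) is new. The devices around it are known. The use of Ekeland's principle in section 2 follows [11, 12]. The category argument in section 4 follows the scheme of Deville, Godefroy and Zizler [6]. Minimal convex functions obtained from Zorn's lemma occur in proofs of the Hahn–Banach theorem and, as minimal convex majorants, in [9].

Besides Zorn's lemma and Baire's theorem, we use two standard tools. Neither involves the Asplund property.

*Ekeland's principle* [7]. Let $S$ be a closed subset of a Banach space, $\varphi:S\to[0,\infty)$ continuous, $\omega\in S$ and $\gamma>0$. Then some $v\in S$ satisfies
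$$\varphi(v)+\gamma\|v-\omega\|\le\varphi(\omega),\qquad \varphi(u)+\gamma\|u-v\|\ge\varphi(v)\quad(u\in S). \tag{3}$$

*Elementary convexity* [16, chapter 1]. A locally bounded convex function $g$ on an open convex set is locally Lipschitz and has a subgradient at every point. Its second difference $\Delta_g(z,h)=g(z+h)+g(z-h)-2g(z)$ satisfies
$$0\le\Delta_g(z,sh)\le s\,\Delta_g(z,h)\qquad(0\le s\le1). \tag{4}$$
The function $g$ is Fréchet differentiable at $z$ exactly when $\Delta_g(z,h)=o(\|h\|)$. For the "if" part, note that any subgradient $q$ at $z$ satisfies $0\le g(z+h)-g(z)-\langle q,h\rangle\le\Delta_g(z,h)$.

**2. Extremal systems (a set and a subspace).** Condition (1) makes sense for any set and any subspace, and we first treat it in that form.

**Proposition 1.** *Let $Z$ be an Asplund space, $\Omega\subset Z$ a closed set, $\bar z\in\Omega$, and $D\subset Z$ a closed linear subspace. Then (1) holds if and only if for every $\varepsilon>0$ there are $z\in\Omega\cap B_\varepsilon(\bar z)$ and $z^*\in N(z|\Omega)$ with $\|z^*\|=1$ and $\|z^*|_D\|<\varepsilon$.*

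*Proof. Sufficiency.* Take such $z$ and $z^*$. For all small $\rho>0$ we have $z^*\le\varepsilon\rho$ on $(\Omega-z)\cap B_\rho$. Hence $z^*\le2\varepsilon\rho$ on $[(\Omega-z)\cap B_\rho]-[D\cap B_\rho]$. Since $\|z^*\|=1$, any ball $B_r$ in this set has $r\le2\varepsilon\rho$. Letting $\varepsilon\to0$ gives (1).

*Necessity.* Fix $0<\gamma\le1/10$. By (1) there are $\omega\in\Omega\cap B_\gamma(\bar z)$, $\rho\in(0,1)$ and $a\in Z$ with
$$\|a\|\le\gamma^2\rho,\qquad a\notin[(\Omega-\omega)\cap B_\rho]-[D\cap B_\rho].$$
The closed affine subspace $L=\omega+a+D$ does not meet $S=\Omega\cap B_{\rho/2}(\omega)$. Indeed, a point $u=\omega+a+d\in S$ with $d\in D$ would give $a=(u-\omega)-d$ with $\|d\|\le\rho$.

Choose $v\in S$ satisfying (3) for $\varphi=\operatorname{dist}(\cdot,L)$, and put $r=\varphi(v)$. Since $\varphi(\omega)\le\gamma^2\rho$,
$$0<r\le\gamma^2\rho,\qquad\|v-\omega\|\le\gamma\rho.$$
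Let $U$ be the open ball with center $v$ and radius $3r$. It lies in $B_{\rho/2}(\omega)$. By (3), the convex function $f=\varphi+2\gamma\|\cdot-v\|$ satisfies
$$f(v)=r,\qquad f(u)\ge r+\gamma\|u-v\|\quad(u\in\Omega\cap U). \tag{5}$$

Theorem 2 gives a convex $g$ with $|g-f|\le\gamma r/2$ on $U$, and a minimizer $z$ of $g$ over $\Omega\cap U$ at which $g$ is Fréchet differentiable. Thus $z^*=-g'(z)\in N(z|\Omega)$. From $g(z)\le g(v)$ we get $f(z)\le r+\gamma r$, so $\|z-v\|\le r$ by (5). Convexity of $g$ gives
$$\langle z^*,z-u\rangle\le g(u)-g(z)\le f(u)-f(z)+\gamma r\qquad(u\in U). \tag{6}$$

First take $u=z-d$ in (6), where $d\in D\cap B_r$. Since $\varphi(u)=\varphi(z)$, we obtain $\langle z^*,d\rangle\le3\gamma r$. Hence $\|z^*|_D\|\le3\gamma$.

Next take $u\in L$ with $\|u-v\|\le2r$. Then $f(u)\le4\gamma r$ and $f(z)\ge r$, so (6) gives
$$\langle z^*,u-z\rangle\ge(1-5\gamma)r\ge r/2.$$
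As $\|u-z\|\le3r$, it follows that $\|z^*\|\ge1/6$.

The restriction of the unit normal $z^*/\|z^*\|$ to $D$ therefore has norm at most $18\gamma$. Also $\|z-\bar z\|\le r+\gamma\rho+\gamma\le3\gamma$. It remains to choose $\gamma<\varepsilon/18$. ∎

**3. Extremal systems (the case of $n$ sets).** To apply proposition 1 we need a classical fact [15]. We include its proof so that nothing depends on the separable characterization of Asplund spaces.

**Proposition 2.** *If $X$ is an Asplund space, so is $X^n$.*

*Proof.* Let $g$ be continuous and convex on an open convex set $W\subset X^n$, and let $X_i$ be the $i$-th coordinate subspace. For $k=1,2,\dots$ put
$$W_{ik}=\Big\{z\in W:\ \limsup_{h\in X_i,\ h\to0}\Delta_g(z,h)/\|h\|<1/k\Big\}.$$
If $z\in W_{ik}$, then $\sup\{\Delta_g(z,h):h\in X_i,\ \|h\|=t\}<t/k$ for all small $t$. Since $g$ is locally Lipschitz, this inequality persists near $z$ for a fixed small $t$. So $W_{ik}$ is open by (4). It is dense, because $X$ is Asplund and $g$ can be restricted to each section of $W$ parallel to $X_i$.

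By Baire's theorem $\bigcap_{i,k}W_{ik}$ is dense in $W$. At a point $z$ of this set, for small $h=\sum_i h_i$ with $h_i\in X_i$, convexity gives
$$\Delta_g(z,h)\le\frac1n\sum_i\Delta_g(z,nh_i)=o(\|h\|).\qquad ∎$$

*Proof of theorem 1.* Take $Z=X^n$ and $\Omega$, $D$, $\bar z$ as in section 1. For $z=(x_1,\dots,x_n)\in\Omega$ and $z^*=(x_1^*,\dots,x_n^*)$ we have
$$\|z^*\|=\sum_i\|x_i^*\|,\qquad\|z^*|_D\|=\Big\|\sum_ix_i^*\Big\|,\qquad N(z|\Omega)=\prod_iN(x_i|\Omega_i).$$
In the last equality, one inclusion follows by varying a single coordinate and the other by adding the defining inequalities. So the dual condition of proposition 1 is that of theorem 1 with $\delta=\varepsilon$. For independent $\varepsilon$ and $\delta$, use $\min\{\varepsilon,\delta\}$. ∎

The conventional extremal principle [10, theorem 1] is a special case. Suppose that $\bigcap_i(\Omega_i-a_k^i)=\emptyset$ and $a_k=(a_k^1,\dots,a_k^n)\to0$. Then $a_k\notin\Omega-D=(\Omega-\bar z)-D$, so the numerator in (1) vanishes at $\omega=\bar z$.

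*Remark on two sets.* For $n=2$, section 2 of [10] uses
$$\theta_1(\rho)=\theta\big((\Omega_1-\omega_1)\cap B_\rho,\ (\Omega_2-\omega_2)\cap B_\rho\big)$$
in place of the numerator $\theta_2(\rho)$ of (1). The two definitions agree, because $\theta_2(\rho)\le\theta_1(\rho)\le2\theta_2(2\rho)$. For the first inequality, note that $(b,0)=(u_1-y,u_2-y)$ implies $b=u_1-u_2$. For the second, let $\|(a_1,a_2)\|<\theta_1(\rho)/2\le\rho$. Write $a_1-a_2=u_1-u_2$ with $u_i\in(\Omega_i-\omega_i)\cap B_\rho$, and take $y=u_1-a_1=u_2-a_2\in B_{2\rho}$.

Theorem 2 of [10] is printed with the exact relation $x_1^*=-x_2^*\ne0$, but it must be read in the approximate form (2). To see this, in $\ell^2\times\ell^2$ let $\Omega_1=\ell^2\times\{0\}$ and let $\Omega_2$ be the graph of $(\xi_k)\mapsto(\xi_k/k)$. Then $\Omega_1-\Omega_2$ is a proper dense subspace. It contains no ball, so the system is extremal in a neighborhood of $0$. Exactly opposite normals would annihilate this dense subspace, and hence be zero.

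**4. The convex perturbation theorem.** It remains to prove theorem 2. Let $Z$, $U$, $\Omega$ be as in its statement, and put $A=\Omega\cap U$. The bounded convex functions on $U$ are continuous, and they form a complete metric space $\mathcal C$ under the uniform distance. Write $m(g)=\inf_Ag$.

**Lemma 1.** *For every $f\in\mathcal C$ and $\varepsilon>0$ there are $g\in\mathcal C$ with $f-\varepsilon\le g\le f$, a point $x\in A$, a radius $r\in(0,\varepsilon)$ and $p\in Z^*$ such that $B_r(x)\subset U$ and*
$$|g(x+h)-m(g)-\langle p,h\rangle|\le\varepsilon r\qquad(\|h\|\le r). \tag{7}$$

*Proof.* Put $m=m(f)$ and consider the convex functions $g$ satisfying
$$f-\varepsilon\le g\le f\ \text{ on }U,\qquad g\ge m\ \text{ on }A.$$
This family contains $f$, and it contains the pointwise infimum of each of its nonempty chains. By Zorn's lemma it has a minimal element $g$. Clearly $m(g)=m$.

Since $m(f-\varepsilon)<m$, the open set $\{g>f-\varepsilon\}$ is nonempty. As $Z$ is Asplund, this set contains a point $z$ at which $g$ has a Fréchet derivative $p$. Choose $t\in(0,\varepsilon)$ so small that $B_t(z)\subset U$ and, with $c=g(z)-\varepsilon t/2$,
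$$g(z+h)\le c+\langle p,h\rangle+\varepsilon t\qquad(\|h\|\le t). \tag{8}$$

Now lower the value of $g$ at $z$ to $c$ and convexify:
$$\hat g(u)=\inf\{sc+(1-s)g(y):\ u=sz+(1-s)y,\ y\in U,\ 0\le s\le1\}.$$
This function is convex, being the lower boundary of the convex hull of the epigraph of $g$ and the point $(z,c)$. It satisfies $\hat g\le g$ and $\hat g(z)\le c$. Thus $\max\{\hat g,f-\varepsilon\}$ is convex, lies between $f-\varepsilon$ and $g$, and is strictly below $g$ at $z$. By minimality of $g$, it is less than $m$ at some $x\in A$. Hence there are $y\in U$ and $s\in[0,1]$ with
$$x=sz+(1-s)y,\qquad sc+(1-s)g(y)<m. \tag{9}$$
Here $s>0$, because $g(x)\ge m$.

Put $r=st$. For $\|h\|\le r$ the point $x+h=s(z+h/s)+(1-s)y$ lies in $U$, and (8), (9) give
$$g(x+h)\le s\,g(z+h/s)+(1-s)g(y)\le m+\langle p,h\rangle+\varepsilon r.$$
Applying this to $-h$, we also obtain
$$g(x+h)\ge2g(x)-g(x-h)\ge m+\langle p,h\rangle-\varepsilon r.\qquad ∎$$

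*Proof of theorem 2.* For $k=1,2,\dots$ let $\mathcal G_k$ consist of those $g\in\mathcal C$ for which there are a ball $B_r(x)\subset U$ with $0<r<1/k$ and a continuous affine function $\ell$ such that
$$\sup_{B_r(x)}|g-\ell|<\frac rk,\qquad\inf_{A\setminus B_{r/2}(x)}g>m(g), \tag{10}$$
where $\inf\emptyset=+\infty$. Both inequalities survive small uniform changes of $g$, so $\mathcal G_k$ is open.

To see that it is dense, take $f\in\mathcal C$ and $0<\varepsilon<1/(5k)$. With $g,x,r,p$ from lemma 1, put
$$\tilde g=g+4\varepsilon\|\cdot-x\|,\qquad\ell=m(g)+\langle p,\cdot-x\rangle.$$
By (7), $|\tilde g-\ell|\le5\varepsilon r$ on $B_r(x)$, and $m(\tilde g)\le g(x)\le m(g)+\varepsilon r$. On $A\setminus B_{r/2}(x)$ we have $\tilde g\ge m(g)+2\varepsilon r$. Therefore $\tilde g\in\mathcal G_k$. Moreover $|\tilde g-f|\le\varepsilon(1+4\operatorname{diam}U)$, which can be made arbitrarily small.

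By Baire's theorem $\bigcap_k\mathcal G_k$ is dense in $\mathcal C$. Let $g$ belong to this intersection, with corresponding balls $B_{r_k}(x_k)$. By the second inequality in (10), a minimizing sequence for $g$ on $A$ eventually lies in each $B_{r_k/2}(x_k)$, so it is Cauchy. Its limit $z$ belongs to $\Omega$ and to all these balls. Hence $z\in A$ and $g(z)=m(g)$.

If $\|h\|=r_k/2$, then $z$ and $z\pm h$ lie in $B_{r_k}(x_k)$. Second differences of affine functions vanish, so the first inequality in (10) gives
$$\Delta_g(z,h)\le4r_k/k=8\|h\|/k.$$
By (4), the bound $\Delta_g(z,h)\le8\|h\|/k$ holds for all $\|h\|\le r_k/2$. Since $k$ is arbitrary, $g$ is Fréchet differentiable at $z$. ∎
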